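\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{coro}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Dopt}{\bar\Delta_{\mathsf{opt}}}
\newcommand{\Drr}{\bar\Delta_{\mathsf{RR}}}

\begin{document}

\title{The Constant Term of the Optimal Age with HARQ for Non-Resonant Channel Profiles, and the Sharp Worst-Case Gap of Round-Robin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When $N$ terminals share an unreliable channel under Hybrid ARQ (HARQ), persistent round-robin (RR-P) is known to have an asymptotic relative Age of Information (AoI) gap of at most $\gamma=(\sqrt G-1)^2/(4\sqrt G)$, where $G$ is the largest possible mean number of attempts per packet. We refine this guarantee by computing the optimal AoI up to an additive error that vanishes as $N\to\infty$. Error probabilities are assumed to decay with retransmissions according to a common law. The square roots of the mean attempt numbers are assumed to have a limit distribution in which no two atoms have a rational ratio. The constant term of the optimum is then given by a quadratic variational problem, and it is approached by interleaving round-robin cycles under linear feedback. Without the condition on atoms, the optimum is located within a bounded window, asymptotically narrower than $0.2$ slot in the fading model. It follows that, when $\sqrt G$ is irrational, the worst-case relative gap of RR-P over all channel profiles is $\gamma-\beta/N+o(1/N)$, with a formula for $\beta$. We show $\beta>0$ for the fading model ($\gamma\cong6.38\%$) and for the finite-blocklength model with decay rate $0.5$ ($\gamma\cong6.01\%$). In both, $\gamma$ is the best possible asymptotic constant, and RR-P stays strictly below it on every sufficiently large network.
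\end{abstract}

\section{Introduction}
Age of Information (AoI) \cite{kaul} is the time since the freshest status held by a destination was generated. In a multiaccess network, keeping it small requires deliveries that are frequent and evenly spaced. Channel errors work against both aims: they consume slots, and they do so at random.

For standard ARQ, Kadota \emph{et al.} \cite{kadota} gave a square-root lower bound on the average AoI, of a type that goes back to teletext scheduling \cite{ammar}. Jiang \cite{fluid} used fluid limits to show that it is tight to first order with finitely many terminal classes. Whittle's index policy is asymptotically optimal, under additional assumptions, when a fixed fraction of the terminals may transmit in each slot \cite{maatouk,kriouile}. Ceran \emph{et al.} \cite{ceran} studied multi-user HARQ and added to the ARQ bound a variance term coming from the best channel. Akar \emph{et al.} \cite{akar} evaluated cyclic schedules with random service times exactly and designed scalable heuristics. None of these works determines the optimum of a large heterogeneous network beyond its leading term.

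Our starting point is the analysis of persistent round-robin (RR-P) under Hybrid ARQ (HARQ) by Jiang \cite{jiang}. Its main result, \cite[Theorem 2 and Remark 2]{jiang}, bounds the relative gap of RR-P as $N\to\infty$ by $6.4\%$ in a fading model, and by $6.2\%$ in a finite-blocklength model with decay rate $0.5$. The proof compares the terms of order $N$ in an upper and a lower bound. Such a comparison cannot tell whether the limiting constant is respected by all large finite networks. That depends on the constant term of the optimal AoI, which is the subject of this paper. For a family of HARQ models containing both models of \cite{jiang}, we obtain the following.

\textbf{The constant term:} If the channel profile converges to a non-resonant limit (Definition~\ref{def:nr}), we determine the optimal AoI over all causal policies up to $o(1)$ slots. This covers every atomless limit. The upper bound holds for resonant limits as well.

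\textbf{A policy that approaches it:} Terminals with similar channels are served round-robin, and the resulting cycles are shifted against one another according to recent retransmission counts. Unlike RR-P, this policy uses the error probabilities.

\textbf{The worst-case gap of RR-P:} Under an irrationality condition that holds in the two cases above, we find the largest relative gap over all channel profiles up to $o(1/N)$. In both cases it converges to its limit from below.

Several ideas are borrowed. Correcting a fluid solution through a Gaussian control problem is classical in queueing \cite{harrison} and has been used for restless bandits \cite{yan}. Brownian approximations of AoI appear in \cite{guo}, and a policy-independent variance of the weighted delivery count is used in \cite{wang}. Grouping nearly equal items into round-robin cycles is a device from data broadcast \cite{kenyon}.

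Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} gives the lower bound, the achievable AoI and the gap of RR-P, in this order. Section~\ref{sec:num} evaluates the constants. The longer proofs are in the appendices.

\section{System Model}\label{sec:model}
There are $N$ terminals and one destination. Time is slotted, at most one terminal transmits per slot, and a terminal can generate a status at will. If the freshest packet delivered by terminal $n$ by the end of slot $t$ was generated in slot $s$, its age is $h_n(t)=t-s+1$. From a fixed initial state, a policy $\pi$ has average AoI
\[
\bar\Delta_\pi=\limsup_{H\to\infty}\frac1{HN}\sum_{t=1}^H\sum_{n=1}^N\E[h_n(t)].
\]

\subsection{Retransmissions with HARQ}
Feedback is immediate and error-free. A packet of terminal $n$ that has already failed $r$ times fails again, given the past, with probability
\begin{equation}\label{eq:harq}
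q_n(r)=p_n\lambda_r,\qquad p_n\in[0,1],\qquad 1=\lambda_0>\lambda_1\ge\lambda_2\ge\dots\ge0 .
\end{equation}
The sequence $(\lambda_r)$ is fixed throughout. The models of \cite{jiang} are $\lambda_r=1/(r+1)$ (Model 1, fading) and $\lambda_r=\lambda^r$ (Model 2, finite blocklength).

Let $K_n$ be the number of attempts needed when a packet is repeated until it succeeds. Write $g_n=\E K_n$, $\sigma_n^2=\operatorname{Var}K_n$ and $\tau_n=\sqrt{g_n}$. Let $R_n(r)$ and $Q_n(r)$ be the mean and variance of the number of attempts still needed after $r$ failures. Then $R_n(r)=1+q_n(r)R_n(r+1)$, and $R_n$ is nonincreasing. For $r\ge1$,
\begin{equation}\label{eq:tails}
\Pr\{K_n>r\}\le p_n\lambda_1^{r-1},\qquad
g_n-R_n(r)\ge\eta_n:=g_n-R_n(1)\ge(1-\lambda_1)p_n ,
\end{equation}
where the last step uses $\eta_n=q_n(0)R_n(1)-q_n(1)R_n(2)$.

The mean $g_n$ is a continuous, strictly increasing function of $p_n$. Let $G$ be its value at $p_n=1$, and put $a=\sqrt G$ and $I=[1,a]$. We may thus describe a channel by $\tau\in I$ and regard $\sigma^2$ as a continuous function of $\tau$, with $\sigma^2(1)=0$.

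\subsection{States, Actions and Objective}
Each terminal holds at most one pending packet, that is, one which has been sent but not delivered. Its state consists of $h_n$, the age of the pending packet, and that packet's number of failures $r_n$, with $r_n=0$ if there is none. In each slot the scheduler idles, retransmits a pending packet, or lets a terminal send a fresh packet, which discards that terminal's pending one. We write $\Dopt$ for the infimum of $\bar\Delta_\pi$ over all causal, possibly randomized, policies.

A pending packet keeps aging while other terminals transmit. This agrees with the definition of AoI, with \cite{ceran}, and with the proof of \cite[Lemma 2]{jiang}. The transition rule printed in \cite{jiang} instead resets the age to the number of attempts. The two rules coincide when retransmissions are consecutive, and among our bounds only Theorem~\ref{thm:lb} and its consequences depend on the distinction.

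The \emph{channel profile} is $\mu_N=\frac1N\sum_n\delta_{\tau_n}$. We write $\mu(\phi)=\int\phi(\tau)\,d\mu$. The notation $\mu_N\to\mu$ means weak convergence as $N\to\infty$, possibly along a subsequence. Constants $C$, and those in $O(\cdot)$, do not depend on $N$ or on the terminal.

\begin{defi}\label{def:nr}
A probability measure on $I$ is \emph{non-resonant} if no two distinct atoms of it have a rational ratio.
\end{defi}

Atomless measures and point masses are non-resonant. In Model 1 we have $\tau=e^{p/2}$, so any measure whose atoms correspond to rational values of $p$ is non-resonant too.

RR-P visits the terminals cyclically and repeats each packet until it is delivered. The renewal-reward computation in \cite[Appendix C]{jiang} gives
\begin{equation}\label{eq:rr}
\Drr=\Big(\frac N2+1\Big)\mu_N(\tau^2)+\frac{\mu_N(\sigma^2)}{2\mu_N(\tau^2)}-\frac12 .
\end{equation}

\section{Optimal AoI and the Gap of RR-P}\label{sec:main}
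Define
\[
S=\sum_n\tau_n,\qquad T_n=S\tau_n,\qquad
\Delta_0=\frac{S^2}{2N}+\mu_N(\tau^2)-\frac12,\qquad
v(\mu)=\frac{\mu(\sigma^2/\tau)}{\mu(\tau)} .
\]
Here $N\le S\le aN$. The periods $T_n$ are those of the square-root rule, and $\sum_ng_n/T_n=1$. The lower bound of \cite{jiang} is $S^2/(2N)+1/2$.

For a measurable $f:I\times\R\to\R$ that vanishes for $u<0$, let
\[
\mathcal J(f)=\int\frac1\tau\int_0^\infty\big(f(\tau,u)-f(\tau,u-\tau)\big)^2\,du\,d\mu(\tau),
\]
and set
\begin{equation}\label{eq:kappa}
\kappa(\mu)=\inf\big\{\mathcal J(f):\ \mu(\tau f(\cdot,u))=\mu(\tau)\text{ for a.e. }u>0\big\}.
\end{equation}
To interpret \eqref{eq:kappa}, suppose that a packet takes one attempt more than expected. All later work is delayed by one slot on average, but the scheduler can choose who bears the delay. The value $f(\tau,u)$ is the delay given to terminals of type $\tau$ after $uS$ slots. A terminal pays only when its delay changes from one delivery to the next.

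Let $\mathcal D$ be the set of smooth functions with compact support in $(0,\infty)$. For $\psi\in\mathcal D$ put $\theta_\tau(u)=\sum_{k\ge0}\psi(u+k\tau)$ for $u\ge0$, and let $\|\cdot\|$ be the norm of $L^2(0,\infty)$.

\begin{lemma}\label{lem:kappa}
For every probability measure $\mu$ on $I$ the following hold.

(a) $\displaystyle\kappa(\mu)=\sup_{0\ne\psi\in\mathcal D}\frac{\mu(\tau)^2(\int\psi)^2}{\mu(\tau^3\|\theta_\tau\|^2)}$.

(b) The infimum \eqref{eq:kappa} is unchanged if $f$ is required to have the form $f(\tau,u)=\one\{u\ge0\}+z_c(u)$ for $\tau\in I_c$. Here $(I_c)$ is a finite partition of $I$ into intervals whose dividing points are not atoms of $\mu$, and $z_c\in\mathcal D$.

(c) $\mu(\tau)^2/\mu(\tau^3)\le\kappa(\mu)\le1$, and $\kappa(\mu)=1$ if and only if $\mu$ is a point mass.
\end{lemma}
\begin{IEEEproof}
This is proved in Appendix~\ref{app:kappa}.
\end{IEEEproof}

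\subsection{Lower Bounds on the AoI}
\begin{lemma}\label{lem:stat}
Let $\bar\Delta_\pi<\infty$. There is a stationary process of states, actions and outcomes, indexed by $t\in\mathbb Z$, with the following properties. It follows the update rules of the model, it satisfies \eqref{eq:harq} given the whole past and the current action, and $\Delta:=\frac1N\sum_n\E h_n(0)\le\bar\Delta_\pi$.
\end{lemma}
\begin{IEEEproof}
Shift the trajectory of $\pi$ by a uniform time in $\{1,\dots,H\}$. All state components of terminal $n$ are at most $h_n$, so the shifted laws are tight as $H\to\infty$. Every limit point is stationary. The update rules and \eqref{eq:harq} are linear relations between probabilities of finite windows of a discrete process, so they pass to the limit. Fatou's lemma gives $\Delta\le\bar\Delta_\pi$.
\end{IEEEproof}

We work with this stationary process. Let $d_n(t)$ indicate a delivery by terminal $n$ in slot $t$. As $h_n$ is stationary and finite, every terminal delivers infinitely often in both directions of time. To a delivery of terminal $n$ we attach
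\begin{itemize}
\item the age $Y$ of the delivered packet and its number of attempts $\hat K\le Y$;
\item the time $X$ until the next delivery of $n$, and the lateness $L=X-T_n$;
\item the lateness $L^-$ of the interval that has just ended.
\end{itemize}
For any such mark $Z$, write $\av Z_n=\E[d_n(0)Z]$ and $\av Z=\sum_n\av Z_n$. Inside the brackets, $g$, $T$ and similar symbols refer to the delivering terminal. Note that $\av1\le1$. By stationarity, a mean per slot is unchanged when contributions are reassigned to other slots by a shift-invariant rule. For example, $\av X_n=1$ and $\av{(L^-)^2}=\av{L^2}$.

Next we account for the use of each slot. If terminal $n$ sends in slot $t$ a packet with $r$ earlier failures, put
\[
\xi_t=1+\one\{\text{it fails}\}R_n(r+1)-R_n(r),
\]
and put $\xi_t=0$ in idle slots. The $\xi_t$ are martingale differences bounded by $G$. The progress stored in pending packets at the end of slot $t$ is $P_t=\sum_n(g_n-R_n(r_n(t)))\in[0,GN]$. The waste $w_t\in[0,G]$ equals $1$ in an idle slot, equals $g_n-R_n(r)$ if terminal $n$ discards a packet with $r$ failures, and is $0$ otherwise. Checking idle slots, successes and failures gives
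\begin{equation}\label{eq:cons}
1=\sum_ng_nd_n(t)+\xi_t+w_t+P_t-P_{t-1}.
\end{equation}
In particular $\av g=1-\E w_0$.

The ages in an inter-delivery interval sum to $XY+X(X-1)/2$. We substitute $X^2=L^2+2T_nX-T_n^2$ and use $\sum_nT_n=S^2$ and $T_n^2=S^2g_n$. This yields the exact identity
\begin{equation}\label{eq:energy}
N\Delta=\frac{S^2}2-\frac N2+\av{XY}+\frac12\av{L^2}+\frac{S^2}2\,\E w_0 .
\end{equation}

\begin{lemma}[Finite networks]\label{lem:finite}
Let $c_0=\sup_{0<p\le1}\big[g\,\E(K-1)^2/(2\eta)+\sigma^2/2\big]$, which is finite by \eqref{eq:tails}. Then $\av{(\hat K-g)^2}\le\max_I\sigma^2$ and
\begin{equation}\label{eq:finite}
N(\Delta-\Delta_0)\ge\tfrac12\av{(L+\hat K-g)^2}-c_0 .
\end{equation}
In particular, $\Dopt\ge\Delta_0-c_0/N$ for every $N$ and every profile.
\end{lemma}
\begin{IEEEproof}
Since $Y\ge\hat K$ and $\av X_n=1$,
\[
\av{XY}_n\ge g_n+T_n\av{\hat K-g}_n+\av{L(\hat K-g)}_n .
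\]
Let $s_n$ be the rate at which terminal $n$ starts packets, so that $\sum_ns_n\le1$. Let $\nu_{n,r}$ be the rate at which it discards packets with exactly $r$ failures. By induction on $r$, packets suffer an $r$th failure at rate at most $s_n\Pr\{K_n>r\}$. Hence deliveries with $\hat K=k$ have rate at most $s_n\Pr\{K_n=k\}$, and
\[
\av{(\hat K-g)^2}_n\le s_n\sigma_n^2,\qquad \sum_rr^2\nu_{n,r}\le s_n\E(K_n-1)^2 .
\]
The attempt rate of terminal $n$ is $\av{\hat K}_n+\sum_rr\nu_{n,r}$. It is at least $g_n\av1_n$, by \eqref{eq:cons} restricted to the slots of that terminal. Thus $\av{\hat K-g}_n\ge-\sum_rr\nu_{n,r}$.

Moreover $\E w_0\ge\sum_{n,r}\eta_n\nu_{n,r}$, and terminals with $p_n=0$ never discard. For the other terminals, $T_nr\le S^2\eta_n/2+g_nr^2/(2\eta_n)$. Therefore
\[
\sum_nT_n\av{\hat K-g}_n+\frac{S^2}2\E w_0\ge-\sum_{n:\,p_n>0}s_n\frac{g_n\E(K_n-1)^2}{2\eta_n}.
\]
Insert these bounds in \eqref{eq:energy} and complete the square.
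\end{IEEEproof}

The main step is to show that channel noise forces $\av{L^2}\ge(v\kappa-o(1))N$.

\begin{theorem}[Lower bound]\label{thm:lb}
Under \eqref{eq:harq}, if $\mu_N\to\mu$ and $\mu$ is non-resonant, then
\[
\liminf_{N\to\infty}(\Dopt-\Delta_0)\ge\tfrac12v(\mu)\kappa(\mu).
\]
\end{theorem}
\begin{IEEEproof}
This is proved in Appendix~\ref{app:lb}.
\end{IEEEproof}

\subsection{Achievable AoI by Shifted Round-Robin}
Partition $I$ into finitely many intervals $I_c$, called classes, with loads $\rho_c=\sum_{\tau_n\in I_c}\tau_n/S$. Choose filters $z_c\in\mathcal D$ with $\sum_c\rho_cz_c=0$, supported in $[\delta,A]$ for some $0<\delta<1$. A \emph{job} consists of generating a packet and sending it in consecutive slots until it is delivered. Job $i$ takes $K_i$ slots, with mean $g_i$ and variance $\sigma_i^2$.

\begin{defi}
Shifted persistent round-robin (SRR-P) operates as follows.
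\begin{enumerate}
\item Cut the classes into $O(N^{2/3})$ intervals of length at most $N^{-2/3}$, called bins. A nonempty bin $B$ has load $\rho_B=\sum_{\tau_n\in B}\tau_n/S$.
\item In each nonempty bin, list the terminals cyclically and give their jobs nominal times on $\R$, leaving a gap $g_n/\rho_B$ after each job of terminal $n$. Shift this periodic pattern by an offset that is uniform over one period, independently for each bin. Keep the jobs with nominal time $t_i>0$.
\item Let $\zeta_c(t)=\sum_iz_c((t-t_i)/S)(K_i-g_i)$. The key of a job $i$ of class $c$ is $t_i$ plus the value $\zeta_c(t_i)$ clipped to $[-\delta S/3,\delta S/3]$.
\item Serve the jobs in increasing order of their keys, without idling, breaking ties by a fixed rule.
\end{enumerate}
\end{defi}

This policy is causal. Let $t^*$ be the smallest nominal time of an unserved job. The keys of jobs with $t_i\le t^*+\delta S$ depend only on completed jobs. Every other job has a larger key than the job at $t^*$.

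\begin{theorem}[Achievable AoI]\label{thm:ub}
Under \eqref{eq:harq}, let $\mu_N\to\mu$, where $\mu$ is arbitrary. For each $\varepsilon>0$, the classes and filters can be chosen so that
\[
\limsup_{N\to\infty}(\bar\Delta_{\mathsf{SRR}}-\Delta_0)\le\tfrac12v(\mu)\kappa(\mu)+\varepsilon .
\]
\end{theorem}
\begin{IEEEproof}
This is proved in Appendix~\ref{app:ub}.
\end{IEEEproof}

\subsection{The Exact Asymptotic Gap of RR-P}
\begin{theorem}[Optimal AoI]\label{thm:opt}
Assume \eqref{eq:harq}. If $\mu_N\to\mu$ and $\mu$ is non-resonant, then
\begin{equation}\label{eq:main}
\Dopt=\frac1{2N}\Big(\sum_{n=1}^N\sqrt{g_n}\Big)^2+\mu(\tau^2)-\frac12+\frac{v(\mu)\kappa(\mu)}2+o(1).
\end{equation}
Moreover, uniformly over all profiles,
\begin{equation}\label{eq:window}
-\frac{c_0}N\le\Dopt-\Delta_0\le\max_{\tau\in I}\frac{\sigma^2(\tau)}{2\tau^2}+o(1).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Theorems~\ref{thm:lb} and~\ref{thm:ub} give \eqref{eq:main}, and Lemma~\ref{lem:finite} gives the left side of \eqref{eq:window}. Every sequence of profiles has a weakly convergent subsequence. Since $\kappa\le1$ and $v$ is a weighted mean of $\sigma^2/\tau^2$, Theorem~\ref{thm:ub} gives the right side.
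\end{IEEEproof}

\begin{coro}\label{cor:add}
Let $V_N=\mu_N(\tau^2)-\mu_N(\tau)^2$. If $\mu_N\to\mu$ with $\mu$ non-resonant, then
\[
\Drr-\Dopt=\frac N2V_N+\frac{\mu(\sigma^2)}{2\mu(\tau^2)}-\frac{v(\mu)\kappa(\mu)}2+o(1).
\]
For an arbitrary sequence of profiles, $\Drr-\Dopt\to0$ if and only if $NV_N\to0$.
\end{coro}
\begin{IEEEproof}
Subtract \eqref{eq:main} from \eqref{eq:rr}. For the second claim, pass to convergent subsequences. If the limit is a point mass, the two constants cancel. Otherwise $NV_N\to\infty$, and the gap diverges by \eqref{eq:window}.
\end{IEEEproof}

We now turn to the worst-case relative gap
\[
\Gamma_N=\sup_{p_1,\dots,p_N\in[0,1]}\frac{\Drr-\Dopt}{\Dopt}.
\]
Let $\gamma=(a-1)^2/(4a)$ and $\mu^*=\frac a{a+1}\delta_1+\frac1{a+1}\delta_a$.

\begin{theorem}[Worst-case gap]\label{thm:gap}
Under \eqref{eq:harq}, $\Gamma_N=\gamma+O(1/N)$. If $a=\sqrt G$ is irrational, then
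\[
\Gamma_N=\gamma-\frac\beta N+o\Big(\frac1N\Big),
\]
where
\begin{equation}\label{eq:beta}
\beta=\frac{2(1+\gamma)}a\left[\gamma\Big(a-\frac12\Big)+\sigma^2(a)\Big(\frac{(1+\gamma)\kappa(\mu^*)}{4a^2}-\frac1{2a(a+1)}\Big)\right].
\end{equation}
In Model 1, and in Model 2 with $\lambda=1/2$, the number $a$ is irrational and $\beta>0$. In these two cases $\Gamma_N<\gamma$ for all sufficiently large $N$.
\end{theorem}
\begin{IEEEproof}
Put $\Phi(\mu)=\mu(\tau^2)/\mu(\tau)^2$, $b_N=\Drr-\frac N2\mu_N(\tau^2)$ and $e_N=\Dopt-\frac N2\mu_N(\tau)^2$. By \eqref{eq:rr} and \eqref{eq:window}, $b_N$ and $e_N$ are uniformly bounded. Hence, uniformly over profiles,
\begin{equation}\label{eq:ratio}
\frac{\Drr}{\Dopt}=\Phi(\mu_N)+\frac{2\,(b_N-\Phi(\mu_N)e_N)}{N\mu_N(\tau)^2}+O(N^{-2}).
\end{equation}
The variance bound used in \cite{jiang} has the exact form
\[
(1+\gamma)\mu(\tau)^2-\mu(\tau^2)=(1+\gamma)\Big(\mu(\tau)-\frac{2a}{a+1}\Big)^2+\mu\big((\tau-1)(a-\tau)\big).
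\]
Thus $\Phi\le1+\gamma$, with equality only at $\mu^*$. Giving $p_n=1$ to $\lfloor N/(a+1)\rfloor$ terminals and $p_n=0$ to the rest yields $\Phi(\mu_N)=1+\gamma-O(N^{-2})$. This proves the first claim.

These two-point profiles converge to $\mu^*$. So does any sequence of profiles within $N^{-2}$ of the supremum $\Gamma_N$, because along it $\Phi(\mu_N)\to1+\gamma$. If $a$ is irrational, then $\mu^*$ is non-resonant. We have $\mu^*(\tau^2)=a$, $\mu^*(\tau)^2=a/(1+\gamma)$ and $v(\mu^*)=\sigma^2(a)/(2a^2)$. Along both sequences, \eqref{eq:rr} and \eqref{eq:main} therefore give
\[
b_N\to a-\frac12+\frac{\sigma^2(a)}{2a(a+1)},\qquad
e_N\to a-\frac12+\frac{\sigma^2(a)\kappa(\mu^*)}{4a^2}.
\]
So the second term of \eqref{eq:ratio} is $-\beta/N+o(1/N)$. The first sequence bounds $\Gamma_N$ from below, and the second bounds it from above. The claims about the two models are checked in Section~\ref{sec:num}.
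\end{IEEEproof}

\begin{remark}
Suppose that jobs are served without idling according to a fixed periodic table. The variance of an inter-delivery time is the sum of the variances of the jobs in it, as in \cite{akar}. Each job lies in one interval of every terminal, so $\av{L^2}\ge N\av{\sigma^2}$. If the AoI is $\Delta_0+O(1)$, then $\av{L^2}=O(N)$ by \eqref{eq:energy}, and $\av{\sigma^2}=\sum_n\sigma_n^2(1-\av L_n)/T_n\to v(\mu)$. By \eqref{eq:finite}, the AoI is then at least $\Delta_0+v/2-o(1)$. Hence, when $v>0$ and $\mu$ is not a point mass, SRR-P asymptotically beats all such tables by a positive constant.
\end{remark}

\section{Numerical Values}\label{sec:num}
The numbers below are evaluations of the formulas, not simulation results.

In Model 1, $g=e^p$ and $\E K^2=(1+2p)e^p$ \cite[Lemma 1]{jiang}, so $a=\sqrt e$ is irrational. In Model 2 with $\lambda=1/2$ and $p=1$, we have $G=\sum_{r\ge0}2^{-r(r-1)/2}$ and $\E K^2=\sum_{r\ge0}(2r+1)2^{-r(r-1)/2}$. The binary expansion of $G$ is not eventually periodic, so $G$ and $a$ are irrational. Lemma~\ref{lem:kappa}(c) gives $4a/((a+1)(a^2+1))\le\kappa(\mu^*)\le1$. Inserting both ends in \eqref{eq:beta} gives the following.
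\begin{center}
\begin{tabular}{lcccc}
\hline
 & $G$ & $\sigma^2(a)$ & $\gamma$ & range of $\beta$\\
\hline
Model 1 & $2.7183$ & $0.7658$ & $6.381\%$ & $[0.046,\,0.079]$\\
Model 2, $\lambda=1/2$ & $2.6416$ & $0.5485$ & $6.014\%$ & $[0.053,\,0.077]$\\
\hline
\end{tabular}
\end{center}
The change from $6.2\%$ to $6.014\%$ comes simply from evaluating $G$ rather than bounding it. The sign of $\beta$ in Model 1 does need Theorem~\ref{thm:lb}: replacing $\kappa(\mu^*)$ by $0$ makes \eqref{eq:beta} negative.

In Model 1, $\sigma^2/g=1+2p-e^p\le2\ln2-1$. So \eqref{eq:window} locates the optimum of every sufficiently large network within $0.194$ slot. The restriction to large $N$ in Theorem~\ref{thm:gap} cannot be removed. For $N=1$ and $p=0.3$, RR-P has AoI $e^{0.3}+0.3$, while always sending a fresh packet gives $1/0.7$. Thus $\Gamma_1>15\%$.

\section{Conclusions}
For non-resonant limit profiles, the optimal AoI with HARQ is given by \eqref{eq:main} up to a vanishing error. Beyond the square-root term, it contains the staleness caused by retransmissions and the least cost of sharing their random delays. This yields the worst-case gap of RR-P up to $o(1/N)$ in the fading model and in the finite-blocklength model with decay rate $0.5$.

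Two questions remain open. For resonant limits we only show that the limit points of $\Dopt-\Delta_0$ lie in $[0,v\kappa/2]$. Also, our compactness arguments give no explicit network size from which $\Gamma_N<\gamma$ holds.

\appendices
\section{Proof of Lemma~\ref{lem:kappa}}\label{app:kappa}
Let $\mathcal H$ be the Hilbert space of functions on $I\times\R$ that vanish for $u<0$, with inner product $(\ell,\ell')=\int\tau^{-1}\int\ell\ell'\,du\,d\mu$. Let $\mathsf Bf(\tau,u)=f(\tau,u-\tau)$ and $D=1-\mathsf B$, so that $\mathcal J(f)=\|Df\|_{\mathcal H}^2$. The function $f$ is recovered from $\ell=Df$ by the locally finite sum $f=\sum_{k\ge0}\mathsf B^k\ell$. Let $f_0=\one\{u\ge0\}$. It is feasible, and $\mathcal J(f_0)=1$.

\emph{(a)} For $\psi\in\mathcal D$, a change of variables gives $\int\psi(u)\mu(\tau f(\cdot,u))\,du=(\ell,\tau^2\theta)$. So $f$ is feasible exactly when $(\ell,\tau^2\theta)=\mu(\tau)\int\psi$ for all $\psi$. The functions $\tau^2\theta$ form a linear space $\mathcal V$, and the feasible $\ell$ form the set $Df_0+\mathcal V^\perp$. Its element of least norm is the projection of $Df_0$ on the closure of $\mathcal V$. The norm of this projection is $\sup_\psi(Df_0,\tau^2\theta)/\|\tau^2\theta\|_{\mathcal H}$, which proves (a).

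\emph{(b)} Let $f$ be the minimizer, $z=f-f_0$ and $\ell=Dz\in\mathcal H$. Put $z_\epsilon=e^{-\epsilon u}z$ and $\ell_\epsilon=e^{-\epsilon u}\ell$. Then $\mu(\tau z_\epsilon(\cdot,u))=0$, the function $z_\epsilon=\sum_ke^{-\epsilon k\tau}\mathsf B^k\ell_\epsilon$ belongs to $\mathcal H$, and
\[
Dz_\epsilon=\ell_\epsilon-\mathsf B\mathsf A_\epsilon\ell_\epsilon,\qquad
\mathsf A_\epsilon=(1-e^{-\epsilon\tau})\sum_{k\ge0}e^{-\epsilon k\tau}\mathsf B^k .
\]
The operator $\mathsf A_\epsilon$ is a contraction. If a function is supported in a $u$-interval of length one, its shifts are orthogonal, so $\mathsf A_\epsilon$ multiplies its squared norm by $O(\epsilon)$. Such functions span a dense subspace. Hence $\mathsf A_\epsilon\to0$ strongly, and $Dz_\epsilon\to Dz$ as $\epsilon\to0$.

Functions $\sum_c\one_{I_c}(\tau)z_c(u)$ of the stated kind are dense in $\mathcal H$. The map $z\mapsto z-\mu(\tau z)/\mu(\tau)$ is bounded on $\mathcal H$, preserves this form, enforces the constraint and fixes $z_\epsilon$. Since $D$ is bounded, (b) follows.

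\emph{(c)} The upper bound comes from $f_0$. Let $\tau_0=\min\operatorname{supp}\mu\ge1$. If $\psi$ is supported in $(0,\tau_0)$, then $\theta_\tau=\psi$ for $\mu$-a.e.\ $\tau$. Letting $\psi$ approach $\one_{(0,\tau_0)}$ in (a) gives $\kappa\ge\tau_0\mu(\tau)^2/\mu(\tau^3)$. This proves the lower bound, and gives $\kappa=1$ for a point mass.

For any other $\mu$, take $z=(\tau^{-2}-\mu(\tau^{-1})/\mu(\tau))\one_{(0,1)}(u)$. Then $f_0-\epsilon z$ is feasible, and $(Df_0,Dz)=\mu(\tau^{-3})-\mu(\tau^{-1})^2/\mu(\tau)$. This is positive by the strict Cauchy--Schwarz inequality. So $\mathcal J(f_0-\epsilon z)<1$ for small $\epsilon>0$.

\section{Proof of Theorem~\ref{thm:lb}}\label{app:lb}
Write $v=v(\mu)$. By Lemma~\ref{lem:finite} we may assume $v>0$. Pass to a subsequence that attains the lower limit, which we may assume finite. Apply Lemma~\ref{lem:stat} to policies within $1/N$ of optimal. The last three terms of \eqref{eq:energy} are nonnegative, so
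\begin{equation}\label{eq:apriori}
\av{XY}=O(N),\qquad\av{L^2}=O(N),\qquad\E w_0=O(1/N).
\end{equation}
By Lemma~\ref{lem:finite} and Minkowski's inequality, it suffices to prove
\begin{equation}\label{eq:goal}
\liminf\av{L^2}/N\ge v\kappa(\mu).
\end{equation}

\emph{Step 1: Little progress is stored.} We show that $\E P_0=O(1)$ by charging to each packet its contribution to $\sum_tP_t$.

A delivered packet contributes at most $GY$. If $X\ge T/2$, then $Y\le2XY/S$. Deliveries with $X<T/2$ have rate at most $4\av{L^2}/S^2=O(1/N)$. Also $Y\le T+L^-$ always, because the packet was generated after the previous delivery. By \eqref{eq:apriori} and Cauchy--Schwarz, $\av Y=O(1)$.

A packet that is pending for $y$ slots and then discarded with waste $w$ contributes at most $wy\le2T_nw+G(y-2T_n)^+$. Within one inter-delivery interval the durations $y$ sum to at most $X$. So the terms $(y-2T_n)^+$ sum to at most $(X-2T_n)^+\le L^2/S$. Discarded packets therefore contribute at rate at most $2aS\,\E w_0+G\av{L^2}/S=O(1)$.

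\emph{Step 2: Deliveries of all types are evenly mixed.} Define a random measure on $I\times\R$ by
\[
\Pi_N=\frac1S\sum_{n,t}d_n(t)\,\delta_{(\tau_n,\,t/S)} .
\]
We claim that, vaguely and in probability,
\begin{equation}\label{eq:mix}
\Pi_N\to\frac{\mu(d\tau)\,du}{\tau\,\mu(\tau)} .
\end{equation}
This is the only step that uses non-resonance.

For intervals $J$ we have $\Pi_N(I\times J)\le|J|+1/S$, so the sequence is tight. Let $\Pi$ be a limit in distribution. Its law is invariant under all shifts of $u$. The identities below are obtained for countable dense families of test functions, and so hold almost surely for all test functions.

Sum \eqref{eq:cons} against $\chi(t/S)/S$, where $\chi\in C_c^\infty(\R)$. The $\xi$ term vanishes in $L^2$. The $w$ term vanishes in $L^1$, and so does the $P$ term, by Step 1 and summation by parts. Hence
\begin{equation}\label{eq:fluid}
\int\tau^2\chi(u)\,d\Pi=\int\chi .
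\end{equation}

Next let $b\in C(I)$, and let $\phi$ be smooth with $\phi'$ compactly supported. Over the deliveries of one terminal, the differences $\phi((t+X)/S)-\phi(t/S)$ telescope to $\int\phi'$. Also $\sum_{t\in\mathbb Z}|\phi((t+x)/S)-\phi((t+x')/S)|\le C|x-x'|$ for all $x,x'$. So, after summing over all deliveries and dividing by $S$, replacing $X$ by $T_n$ causes a mean error of at most $C\av{|L|}/S=O(N^{-1/2})$. Therefore
\[
\int b(\tau)\big[\phi(u+\tau)-\phi(u)\big]\,d\Pi=\frac{\mu(b)}{\mu(\tau)}\int\phi' .
\]
Taking $\phi$ compactly supported shows that $\Pi$ is invariant under $(\tau,u)\mapsto(\tau,u+\tau)$. It is thus the periodic extension of its restriction $\Pi_0$ to $\{0\le u<\tau\}$. Taking $\int\phi'=1$ shows that the $\tau$-marginal of $\Pi_0$ is $\mu/\mu(\tau)$.

Fix $\chi\in C_c^\infty(\R)$, with $\hat\chi(\omega)=\int\chi(u)e^{-2\pi i\omega u}du$. Let $\Lambda_b(x)=\int b(\tau)\chi(x-u)\,d\Pi$. Poisson summation gives
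\[
\Lambda_b(x)=\bar\Lambda_b+\int e^{2\pi i\omega x}\,m_b(d\omega),\qquad
\bar\Lambda_b=\frac{\mu(b/\tau)}{\mu(\tau)}\int\chi .
\]
Here $m_b$ is the sum, over integers $k\ne0$, of the images of $b(\tau)\tau^{-1}\hat\chi(k/\tau)e^{-2\pi iku/\tau}\,d\Pi_0$ under $(\tau,u)\mapsto k/\tau$. It is a finite complex measure because $\hat\chi$ decays rapidly. By \eqref{eq:fluid}, $m_{\tau^2}=0$.

The index $k$ contributes to $m_b(\{\omega\})$ only if $\omega\ne0$ and $k/\omega$ is an atom of $\mu$. By non-resonance, at most one $k$ does so. If $\tau_1=k/\omega$ is that atom, then $m_b(\{\omega\})=b(\tau_1)\tau_1^{-2}m_{\tau^2}(\{\omega\})=0$. So $m_b$ has no atoms.

Wiener's theorem \cite{katz} states that the mean square of the Fourier transform of a finite measure over $[-H,H]$ tends, as $H\to\infty$, to the sum of the squared moduli of its atoms. Hence $\frac1{2H}\int_{-H}^H|\Lambda_b-\bar\Lambda_b|^2\to0$ almost surely. As $\Lambda_b$ is bounded and stationary, taking expectations gives $\Lambda_b(0)=\bar\Lambda_b$ almost surely. This identifies $\Pi$ and proves \eqref{eq:mix}.

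\emph{Step 3: The noise is Brownian in the limit.} In the notation that defines $\xi_t$, put $\xi'_t=\xi_t^2+\one\{\text{it fails}\}Q_n(r+1)-Q_n(r)$, with $\xi_t'=0$ in idle slots. By the law of total variance these are martingale differences, and they are bounded. As for \eqref{eq:cons},
\[
\xi_t^2=\sum_n\sigma_n^2d_n(t)+\xi_t'+w_t'+P_t'-P_{t-1}' .
\]
Here $P_t'=\sum_n(\sigma_n^2-Q_n(r_n(t)))$, while $w_t'=\sigma_n^2-Q_n(r)$ at a discard and $w_t'=0$ otherwise. The remaining number of attempts is stochastically at most $K_n$, so $Q_n(r)\le\E(K_n-1)^2\le Cp_n$ for all $r$. By \eqref{eq:tails}, $|P_t'|\le CP_t$ and $|w_t'|\le Cw_t$.

It follows from \eqref{eq:mix} that $S^{-1}\sum_{xS<t\le yS}\xi_t^2\to v(y-x)$ in probability for $x<y$. Bounded convergence gives $\E\xi_0^2\to v$.

Fix $0\ne\psi\in\mathcal D$, supported in $(0,A)$, and let $M_N(u)=S^{-1/2}\sum_{-AS<s\le uS}\xi_s$. We use the martingale functional central limit theorem \cite[Theorem 7.1.4]{ek}: martingales with uniformly vanishing jumps, whose quadratic variations converge in probability to a linear function of slope $v$, converge weakly to Brownian motion of variance $v$. It applies to $M_N$ on $[-A,1]$. For $0\le u\le1$ set
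\[
Z_N(\tau,u)=S^{-1/2}\sum_{s\le uS}\theta_\tau(u-s/S)\,\xi_s
=\theta_\tau(0)M_N(u)+\int_0^A\theta_\tau'(x)M_N(u-x)\,dx .
\]
This is a bounded linear function of $M_N$ in the supremum norm. So $Z_N$ converges weakly to a continuous centered field of variance $v\|\theta_\tau\|^2$, and $\sup|Z_N|$ is bounded in $L^4$ by the Burkholder inequality. The limit in \eqref{eq:mix} is deterministic, so $(\Pi_N,Z_N)$ converges jointly. Give a delivery of terminal $n$ in slot $0$ the mark $Z=Z_N(\tau_n,0)$. By stationarity and uniform integrability,
\begin{equation}\label{eq:Z}
\av{g^2Z^2}=\frac S{\lfloor S\rfloor}\,\E\int_{I\times(0,1]}\tau^4Z_N^2\,d\Pi_N\ \longrightarrow\ v\,\frac{\mu(\tau^3\|\theta_\tau\|^2)}{\mu(\tau)} .
\end{equation}

\emph{Step 4: Deliveries must respond to the noise.} Let $\Psi(u)=\int_u^\infty\psi$ and $U=\sum_{s\le0}\Psi(-s/S)\xi_s$. Multiply \eqref{eq:cons} at $t=0$ by $U$ and take expectations. Stationarity and $\E[P_0\xi_1]=0$ give
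\[
0=\av{gU}+\Psi(0)\E\xi_0^2+\E[w_0U]+\E[P_0V],\qquad
V=\sum_{s\le0}\Big[\Psi\Big(\frac{-s}S\Big)-\Psi\Big(\frac{1-s}S\Big)\Big]\xi_s .
\]
The Burkholder inequality gives $\|U\|_4=O(N^{1/2})$ and $\|V\|_4=O(N^{-1/2})$. From \eqref{eq:apriori} and $w_0\le G$ we get $\|w_0\|_{4/3}=O(N^{-3/4})$. From Step 1 and $P_0\le GN$ we get $\|P_0\|_{4/3}=O(N^{1/4})$. By H\"older's inequality the last two terms are $O(N^{-1/4})$. Hence
\begin{equation}\label{eq:U}
\av{gU}\to-v\int\psi .
\end{equation}

\emph{Step 5: The response is carried by the lateness.} Let $\Theta_\tau(u)$ be $\sum_{k\ge0}\Psi(u+k\tau)$ multiplied by a fixed smooth cutoff that is $1$ on $[0,\infty)$ and $0$ on $(-\infty,-1]$. These functions have a common compact support, and each derivative is bounded uniformly in $\tau$. For $u\ge0$,
\[
\Theta_\tau(u)-\Theta_\tau(u+\tau)=\Psi(u),\qquad\Theta_\tau'(u)=-\theta_\tau(u).
\]
For real $x$ put $W_n(x)=\sum_{s\in\mathbb Z}\Theta_{\tau_n}((x-s)/S)\xi_s$. The difference between $W_n(0)-W_n(T_n)$ and $U$ is a linear combination of $\xi_s$ with $s>0$, and these are orthogonal to $d_n(0)$. Passing from each delivery to the next gives $\av{W(0)}_n=\av{W(X)}_n$. Therefore
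\begin{equation}\label{eq:taylor}
\av{gU}=\av{g(W(X)-W(T))}=\av{gLW'(X)}+\av{g\mathcal R},
\end{equation}
where $\mathcal R=W(X)-W(T)-LW'(X)$.

To bound $\mathcal R$, let $M_t^*$ be the largest $|\sum_{s\in J}\xi_s|$ over intervals $J$ within distance $(A+2a+2)S$ of $t$. Then $M_t^*\le CS$. By Azuma's inequality and a union bound, $\epsilon_N:=\Pr\{M_0^*>S^{0.6}\}$ decays faster than any power of $N$. Summation by parts gives $|W_n^{(j)}(x)|\le CS^{-j}M_t^*$ for $j=0,1,2$ and $|x-t|\le2aS$.

If $X\le2T$, then $|L|\le aS$ and we apply Taylor's formula. If $X>2T$, then $L>S$ and we bound the three terms of $\mathcal R$ separately. In both cases
\[
|\mathcal R|\le C\min\{L^2/S^2,\ |L|/S\}\,(M_0^*+M_X^*).
\]
Deliveries with $M_0^*>S^{0.6}$ have rate at most $\epsilon_N$, and those with $M_X^*>S^{0.6}$ have the same rate. Consequently
\[
\av{|\mathcal R|}\le CS^{-1.4}\av{L^2}+C\big(\av{L^2}\epsilon_N\big)^{1/2}\to0 .
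\]

Passing again to the next delivery gives $\av{gLW'(X)}=\av{gL^-W'(0)}$. The variable $d_n(0)L^-$ is known at the end of slot $0$, so the terms of $W_n'(0)$ with $s>0$ contribute nothing. The remaining terms sum to $-S^{-1/2}Z$. By \eqref{eq:U}, \eqref{eq:taylor} and Cauchy--Schwarz,
\[
v^2\Big(\int\psi\Big)^2+o(1)=\frac{\av{gL^-Z}^2}S\le\frac{\av{L^2}}S\,\av{g^2Z^2}.
\]
Using \eqref{eq:Z} and $S/N\to\mu(\tau)$, we obtain
\[
\liminf\frac{\av{L^2}}N\ge v\,\frac{\mu(\tau)^2(\int\psi)^2}{\mu(\tau^3\|\theta_\tau\|^2)} .
\]
Lemma~\ref{lem:kappa}(a) now gives \eqref{eq:goal}.

\section{Proof of Theorem~\ref{thm:ub}}\label{app:ub}
Take a feasible $f$ as in Lemma~\ref{lem:kappa}(b), with $\mathcal J(f)$ close to $\kappa(\mu)$. The loads $\rho_c$ converge to $\mu(\tau\one_{I_c})/\mu(\tau)$. Subtract $\sum_c\rho_cz_c$ from every filter. This enforces the condition required by SRR-P and changes the filters and their derivatives by $o(1)$. Write $f_c=\one\{u\ge0\}+z_c$.

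A terminal $n$ in bin $B$ has nominal period $\tilde T_n=\sum_{\tau_m\in B}g_m/\rho_B$. The number $\tilde\tau_n=\tilde T_n/S$ is a weighted mean of the $\tau_m$ in $B$. Hence
\begin{equation}\label{eq:period}
|\tilde T_n-T_n|=O(N^{1/3}),\qquad\sum_ng_n/\tilde T_n=1 .
\end{equation}
Because of the clipping, the jobs of each terminal keep their order. We may draw all the $K_i$ in advance, independently of one another and of the offsets.

\emph{Step 1: Regularity of the nominal times.} The gaps $g_i/\rho_B$ of a bin tile the line. So the sum of $g_i$ over its jobs in an interval $J\subset(0,\infty)$ differs from $\rho_B|J|$ by at most $G$. These errors have mean zero and are independent across bins. Also $\sigma^2/g$ varies by $o(1)$ within a bin. Thus, uniformly over the offsets and over intervals of length $O(N)$,
\begin{equation}\label{eq:var}
\sum_{t_i\in J}\sigma_i^2=v|J|+o(N).
\end{equation}

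Consider jobs $k$ and $k+1$ of terminal $n$, with nominal times $t$ and $t'=t+\tilde T_n$. Let $\mathcal W_0=[(k-1)\tilde T_n-3S,(k+1)\tilde T_n+3S]$. Let $\mathcal W$ be this interval extended to the left by $AS$ and rounded outward to integers. We omit the boundedly many $k$ for which $\mathcal W\not\subset(0,\infty)$. All estimates below are uniform in $n$ and $k$.

The window $\mathcal W$ contains $O(N)$ jobs. Let $\mathcal E$ be the event that, for every class $c$ and every interval $J\subset\mathcal W$,
\begin{equation}\label{eq:good}
\Big|\sum_{i\in c,\,t_i\in J}g_i-\rho_c|J|\Big|\le N^{0.35},\qquad
\Big|\sum_{i\in c,\,t_i\in J}(K_i-g_i)\Big|\le N^{0.05}\sqrt{\#\{i\in c:t_i\in J\}} .
\end{equation}
For the first bound, apply Hoeffding's inequality to the $O(N^{2/3})$ bins. By monotonicity it suffices to treat the $O(N^2)$ intervals with integer endpoints, with threshold $N^{0.35}/2$. For the second, condition on the offsets and apply Bernstein's inequality to the $O(N^2)$ runs of consecutive jobs, using the tail bound \eqref{eq:tails}. It follows that $\Pr(\mathcal E^c)$ decays faster than any power of $N$.

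\emph{Step 2: Inter-delivery times.} Work on $\mathcal E$. Summation by parts gives $\zeta_c=O(N^{0.55})$ and $\zeta_c'=O(N^{-0.45})$ on $\mathcal W_0$. For large $N$ the clipping is therefore inactive there, and $x\mapsto x+\zeta_c(x)$ is increasing. For $y\in[t-S,t'+S]$, the equation $x_c+\zeta_c(x_c)=y$ has a unique solution in $\mathcal W_0$, and
\[
x_c=y-\zeta_c(y)+O(N^{0.1}).
\]
A job of class $c$ has key at most $y$ exactly when $t_i\le x_c$. For jobs outside $\mathcal W_0$ this follows from the clipping. Since $\sum_c\rho_c\zeta_c=0$, we have $\sum_c\rho_cx_c=y+O(N^{0.1})$.

Let $F(y)$ be the total length of the jobs with key at most $y$, and let $M(y)=\sum_{t_i\le y}(K_i-g_i)$. By \eqref{eq:good}, moving a threshold by $O(N^{0.55})$ changes a sum of the $K_i-g_i$ within a class by $O(N^{0.325})$. Thus, for $y,y'\in[t-S,t'+S]$,
\[
F(y')-F(y)=y'-y+M(y')-M(y)+O(N^{0.35}).
\]
A job with key $y$ is completed at a time between $F(y-1)$ and $F(y)$. Apply this to the keys $t+\zeta_c(t)$ and $t'+\zeta_c(t')$, where $c$ is now the class of terminal $n$. With \eqref{eq:period}, the inter-delivery time $X$ satisfies $L=X-T_n=L^\circ+O(N^{0.35})$ on $\mathcal E$, where
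\[
L^\circ=\zeta_c(t')-\zeta_c(t)+M(t')-M(t)=\sum_i\ell_n\Big(\frac{t'-t_i}S\Big)(K_i-g_i),\qquad
\ell_n(u)=f_c(u)-f_c(u-\tilde\tau_n).
\]
Given the offsets, $L^\circ$ is a sum of independent centered variables. The functions $\ell_n^2$ have uniformly bounded support and variation. So \eqref{eq:var} gives $\E(L^\circ)^2=vS\|\ell_n\|^2+o(N)$.

On every outcome, $X$ is at most the total length of the jobs in $\mathcal W$. Hence $\|L\|_4=O(N)$, and $\mathcal E^c$ contributes $o(1)$ to $\E L^2$. We conclude that
\begin{equation}\label{eq:L2}
\E L^2\le vS\|\ell_n\|^2+o(N).
\end{equation}

\emph{Step 3: Time averages.} Fix $N$. Let $C_k$ be the completion time of job $k$ of terminal $n$, and let $K$ be the length of that job. The ages from slot $C_k$ to slot $C_{k+1}-1$ sum to
\[
\Xi_k=XK+\frac{X(X-1)}2=\Big(T_n-\frac12\Big)X-\frac{T_n^2}2+T_nK+LK+\frac{L^2}2 .
\]
The time $C_k$ lies between the total lengths of the jobs with nominal time at most $t-S$ and at most $t+S$. Therefore $\E C_k/k\to\tilde T_n$. For $\epsilon>0$ and $m=\lceil(1+\epsilon)H/\tilde T_n\rceil$, Bernstein's inequality also shows that $\Pr\{C_{m+1}\le H\}$ decays exponentially in $H$.

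On that event the ages up to slot $H$ sum to $O(H^2)$. Otherwise they sum to at most $\sum_{k\le m}\Xi_k$, plus an initial term. This term and the finitely many omitted $\Xi_k$ have finite means. By \eqref{eq:L2}, $\E|LK|=O(\sqrt N)$. Letting $H\to\infty$ and then $\epsilon\to0$, we find that the average age of terminal $n$ is at most
\[
T_n-\frac12-\frac{T_n^2}{2\tilde T_n}+g_n+\frac v2\,\frac{\|\ell_n\|^2}{\tilde\tau_n}+o(1),
\]
where $o(1)$ refers to $N\to\infty$ and is uniform in $n$.

By \eqref{eq:period}, $\sum_nT_n^2/\tilde T_n=S^2=\sum_nT_n$. Averaging over $n$ gives
\[
\bar\Delta_{\mathsf{SRR}}\le\Delta_0+\frac v{2N}\sum_n\frac{\|\ell_n\|^2}{\tilde\tau_n}+o(1).
\]
Translation is continuous in $L^2$, and the dividing points of the classes are not atoms of $\mu$. So $\frac1N\sum_n\|\ell_n\|^2/\tilde\tau_n\to\mathcal J(f)$. As $\mathcal J(f)$ can be taken arbitrarily close to $\kappa(\mu)$, the theorem follows.

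\end{document}
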